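# Milk Money: Pricing for a Limited Shelf-Life When Buyers Have Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

A monopolist announces prices for $T$ days, and buyers may purchase early and store goods that later spoil. Ghomi, Borodin and Lev [12] asked what happens when each buyer has one budget for the whole period. We study this for any number of buyers and goods. Demands are known and listed unit by unit, budgets cap payments to the seller, and no unit is worth more than a fraction $\eta\le 1$ of its buyer's budget.

With free storage and arbitrary shelf-lives, we obtain a $(1-1/e-\varepsilon)/(1+\eta)$ fraction of the optimal revenue in polynomial time. Improving the constant $1-1/e$ is NP-hard for every $\eta>0$. With linear storage costs we obtain $(1/4-\varepsilon)/(1+\eta)$. Goods that lose value gradually behave differently. If the value falls in $D$ steps, we obtain an $\Omega(1/D)$ fraction, and it is NP-hard to exceed $O(\log\log D/\log D)$. So, unless P = NP, general decay admits no constant-factor approximation.

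## 1 Introduction

A seller who posts prices over time competes with herself. A discount meant for Monday's customers is also taken by Thursday's, provided the good keeps until Thursday. Berbeglia et al. [2] showed how to price in this Stackelberg game when an indivisible good keeps forever. Ghomi, Borodin and Lev [12] introduced a shelf-life of $d$ days and gave a dynamic program, exponential in $d$, for the optimal prices.

Both algorithms rely on revenue being a sum over consumption days. A budget removes this property. Money that a household spends in January is gone in June, and money spent on eggs cannot be spent on milk. Storage links each day to its neighbors, and budgets link it to every other day and good. The conclusion of [12] lists budgets as its first open direction and reports only a preliminary quadratic programming algorithm. It goes on to ask about several goods that share a budget, and about goods whose value falls in several steps.

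We treat these three extensions together and ask how much of the optimal revenue can be secured in polynomial time. The answer depends on how the good spoils. Throughout, no unit is worth more than a fraction $\eta\le1$ of its buyer's budget. For groceries bought over a season, $\eta$ is close to $0$.

In Section 4 we show that good prices can be assembled from independent *episodes*, in each of which the price changes direction only a constant number of times. In Section 5 we show how to optimize one episode almost exactly, however long it is and however many budgets it affects. This yields the following ratios, each to be divided by $1+\eta$:

- $1-\varepsilon$ for one non-perishable good with free storage;
- $1-1/e-\varepsilon$ for any number of goods with arbitrary shelf-lives and free storage;
- $1/4-\varepsilon$ for the same goods with linear storage costs;
- $\Omega(1/D)$ for goods whose value falls in $D$ steps, with linear storage costs.

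In Section 6 we show that $1-1/e$ is the exact threshold for the second case as $\eta\to0$, and that the ratio in the last case must tend to $0$ as $D$ grows. Both statements assume only P $\ne$ NP. They hold for a single good, free storage, and buyers who want at most one unit a day.

## 2 Related Work

Price commitment for storable goods was studied by Dudine et al. [9] for divisible goods and in [2, 12] for indivisible ones. Besbes and Lobel [3] computed optimal prices for buyers who wait rather than store. Chawla et al. [6] gave an approximation scheme for pricing totally ordered items. None of these results allows a budget shared by many purchases.

The closest work with budgets is that of Chaudhury et al. [4] on data markets. They show that finding optimal linear prices is APX-hard and give a $(1-1/e)$-approximation. Their items compete only through the budgets, which corresponds to the case $d=1$, where nothing is stored. Once storage is possible, offering the good on one more day can destroy revenue on other days. We know of no earlier approximation guarantee for budgets together with storage.

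We borrow several techniques. Discounting prices to absorb rounding errors is an idea attributed to Nisan (see [5]). Cutting at a random offset is the shifting method of Hochbaum and Maass [15]. Enumerating rounded gains with a bounded sum is due to Chekuri and Khanna [7]. To combine episodes, we use the Frank–Wolfe method [11] with independent rounding as in Andelman and Mansour [1], and the primal-dual algorithm of Chekuri and Quanrud [8]. Our last reduction is inspired by the recursive construction of Halperin and Krauthgamer [13] for group Steiner trees.

## 3 Model

A monopolist has an unlimited supply of one or more goods. For each good she announces prices $p_1,\dots,p_T\in[0,\infty]$. A day with price $\infty$ is *closed*. Each good has its own storage cost $c\ge0$ per unit per day and its own non-increasing decay function $r$, with $r(0)=1$. A unit stored for $l$ days keeps a fraction $r(l)\geq 0$ of its value. We leave the good out of the notation, and set $r(l)=0$ for $l\ge T$.

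A good has *$D$ steps* if $r$ takes exactly $D$ positive values $1=r_1>\dots>r_D$. We put $r_{D+1}=0$ and define $d_j$ by $r(l)\ge r_j\iff l<d_j$. The $d$-day shelf-life model of [12] is the case $D=1$, and its fractional value model has $D\le2$. With several goods, $D$ denotes the largest number of steps.

Demand is a list of $n$ *requests*. A request $u$ names a buyer, a good, a consumption day $t_u$ and a value $v_u>0$. Its *options* are to buy on a day $s\le t_u$, at price $p_s$ and with net value
$$\mathrm{val}_u(s)=v_u\,r(t_u-s)-c\,(t_u-s),$$
or to buy nothing, with price and net value $0$. The multi-buyer setting of [12] has one request per buyer per day. A buyer with non-increasing marginal values has one request for each marginal value.

Buyer $i$ chooses an option for each of his requests. He maximizes total net value minus total price, subject to the total price being at most his budget $B_i$. Storage costs are not charged to the budget. We assume $v_u\le\eta B_i$ for all his requests, where $0<\eta\le1$. Let $\mathrm{OPT}$ be the supremum of the seller's revenue. Our results hold however the buyers break ties. Polynomial time means polynomial in $n$, $T$ and the bit length of the data, for fixed $\varepsilon$.

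Each buyer faces a knapsack problem, which we avoid as follows. Ignoring budgets, let the *choice* of $u$ be a most expensive option among those that maximize net value minus price. Let $z_u(p)$ be its price, and define
$$R_i(p)=\sum_{u\text{ of buyer }i}z_u(p),\qquad F(p)=\sum_i\min\{B_i,R_i(p)\},\qquad F^*=\sup_pF(p).$$
Let $V=\max_u v_u$. Charging $V$ everywhere shows that $F^*\ge V$.

**Observation 3.1.** *(i) If $p'\ge p$ and the choice of $u$ under $p$ has the same price under $p'$, then $z_u(p')=z_u(p)$. (ii) Opening a closed day at a price no lower than any finite price does not decrease any $z_u$.*

*Proof.* In (i), the old choice stays optimal, and every option that is optimal under $p'$ was optimal under $p$ at the same price. In (ii), either the new option is optimal, and then it is a most expensive one, or the set of optimal options is unchanged. ∎

**Lemma 3.2.** *The revenue of $p$ is at most $F(p)$. The revenue of $p/(1+\eta)$ is at least $F(p)/(1+\eta)$.*

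*Proof.* If a buyer paid more than $z_u(p)$ for $u$, switching to the choice of $u$ would raise his utility and save money. This proves the first claim.

Now post $\lambda p$, where $\lambda=1/(1+\eta)$, and suppose that buyer $i$ spends less than $\lambda B_i$. His unspent budget exceeds $\lambda\eta B_i\ge\lambda z_u(p)$ for each of his requests. Suppose he pays $\lambda x$ for $u$, with $x<z_u(p)$. He can afford to switch to the choice of $u$ under $p$, and doing so gains at least $(1-\lambda)(z_u(p)-x)>0$. This is impossible, so he spends at least $\lambda R_i(p)$. ∎

It therefore suffices to approximate $F^*$.

## 4 The Shape of Good Prices

Let $1/\varepsilon\ge4$ be an integer and put $\delta=\varepsilon^2$. The *grid* consists of the prices $2V(1-\delta/2)^h$ for $h=0,1,\dots$, down to the first one that is at most $\varepsilon V/(8n)$. It has $L=O(\varepsilon^{-2}\log(n/\varepsilon))$ elements.

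An *episode* $A=(E,q)$ is an interval $E$ of days for one good, with a price $q_s$ for each $s\in E$ that is either on the grid or $\infty$. It has *$k$ runs* if $E$ splits into at most $k$ intervals, on each of which $q$ is monotone.

For a request for this good with $t_u\in E$, let $z_u(A)$ be the price of its choice when the prices are $q$ on $E$ and *all earlier days are free*. For other requests let $z_u(A)=0$. Let $R_i(A)$ be the sum of $z_u(A)$ over the requests of buyer $i$. For a family $X$ of episodes, put
$$f(X)=\sum_i\min\Big\{B_i,\sum_{A\in X}R_i(A)\Big\}.$$
This function is monotone and submodular.

Call $X$ *disjoint* if no two of its episodes share a day of the same good. In that case we can post their prices and close all other days. By Observation 3.1(i), the resulting prices satisfy $F(p)\ge f(X)$. The next theorem is an approximate converse.

**Theorem 4.1.** *There is a disjoint family $O$ of episodes with $k=6/\varepsilon^3$ runs each, such that*
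$$f(O)\ge(1-O(\varepsilon))F^*\ \text{ if }D=1,\qquad f(O)\ge(1-O(\varepsilon))\frac{F^*}{16D}\ \text{ in general}.$$
*If $D=1$ and storage is free, the intervals of $O$ form one of $1/\varepsilon$ partitions that depend only on $T$, $\varepsilon$ and the shelf-lives.*

*Proof.* Take $p$ with $F(p)\ge(1-\varepsilon)F^*$. Lowering all prices above $2V$ to $2V$ changes no $z_u$. By Observation 3.1(i), raising all prices below $\varepsilon V/n$ to that value loses at most $\varepsilon V$. So we may assume that all prices lie in $[\varepsilon V/n,2V]$ and that $F(p)\ge(1-2\varepsilon)F^*$.

*Classes.* Consider a request with day $t$ and value $v$, whose choice is day $\sigma$ at price $z>0$. Its *class* is the largest step index $j$ with $v(r(t-\sigma)-r_j)\le z/2$. Put $z'=z$ if $D=1$, and $z'=z/2$ otherwise. Since $v\,r(t-\sigma)\ge z$, we have
$$t-\sigma<d_j,\qquad v\big(r(t-\sigma)-r_j\big)\le z-z',\qquad v\big(r(t-\sigma)-r_{j+1}\big)\ge z'.\tag{1}$$
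Pick $j\in\{1,\dots,D\}$ and an offset $o\in\{1,\dots,1/\varepsilon\}$ independently and uniformly. We build episodes for each good that has at least $j$ steps, and write $d=d_j$.

*Stretches.* Let $\tau_1=1$, and let $\tau_{h+1}$ be the first day $s>\tau_h$ such that $s=\tau_h+d$ or $p_s\le c(s-\tau_h)$. These days cut the horizon into *stretches* $J_h$, where $J_h$ starts at $\tau_h$. A stretch has at most $d$ days, and $g_s=p_s-c(s-\tau_h)$ is positive on $J_h$.

For $s\in J_h$, let $g^-_s$ be the minimum of $g$ over the days of $J_h$ up to and including $s$. Let $g^+_s$ be its minimum over the days of $J_h$ from $s$ onward. Define
$$\hat p_s=\max\{g_s^-,g_s^+\}+c(s-\tau_h).$$
Then $\varepsilon V/n\le\hat p_s\le p_s$. A window $(t-d,t]$ that contains $s$ contains all of $J_h$ up to $s$ or all of $J_h$ from $s$ onward. Hence
$$\text{for each }s\in(t-d,t]\text{ there is }s'\in(t-d,t]\text{ with }p_{s'}-cs'\le\hat p_s-cs.\tag{2}$$

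*Few runs.* One of $g_s^-,g_s^+$ equals $\min_{J_h}g$. So on $J_h$ we have $\hat p=a+b$, where
$$a_s=g_s^-,\qquad b_s=g_s^+-\min_{J_h}g+c(s-\tau_h).$$
Both sequences are non-negative, $a$ is non-increasing, and $b$ is non-decreasing.

Let $\mu$ be the minimum of $\hat p$ on $J_h$, attained at $s_0$. For $s\le s_0$ we have $b_s\le\mu$, and we round $b_s$ down to a multiple of $\delta\mu/2$. For $s>s_0$ we have $a_s\le\mu$, and we round $a_s$ in the same way. The new sum is at least $(1-\delta/2)\hat p$ and has at most $4/\delta+2$ monotone runs.

Multiply this sum by $\lambda$, where $\lambda=1-\varepsilon$ if $D=1$ and $\lambda=1/4$ otherwise, and round down to the grid. This adds no runs and gives prices $q$ with
$$\lambda(1-\delta)\hat p\le q\le\lambda\hat p.$$
Start a new episode at $J_1$ and at every $J_h$ with $h\equiv o\pmod{1/\varepsilon}$, using the prices $q$. Each episode has $k$ runs. If $c=0$, the stretches are consecutive blocks of $d$ days, which gives the last claim of the theorem.

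*Payments.* Take a request of class $j$, with $t\in J_h$ and $h\not\equiv o$. Let $E$ be the interval of its episode. Assign to each option a number $\pi$, equal to $\hat p_s$ for a day $s\in E$ and to $0$ for every other option. We claim that every option, with net value $\mathrm{val}$, satisfies
$$\pi\ge z'\quad\text{or}\quad\mathrm{val}(\sigma)-\mathrm{val}\ge z'-\pi.\tag{3}$$

1. For buying nothing, $\mathrm{val}(\sigma)\ge z$.
2. For a day $s\le t-d$, we have $s<\sigma$, and (1) gives $\mathrm{val}(\sigma)-\mathrm{val}(s)\ge z'$.
3. Let $s>t-d$ precede $E$. Then $h\ge2$ and $J_{h-1}\subseteq E$, so $s<\tau_{h-1}$ and $\tau_h-\tau_{h-1}<d$. Therefore $p_{\tau_h}\le c(\tau_h-s)$, and $\mathrm{val}(s)\le\mathrm{val}(\tau_h)-p_{\tau_h}\le\mathrm{val}(\sigma)-z$.
4. Let $s>t-d$ lie in $E$. Comparing $\sigma$ with the day $s'$ from (2) gives $\mathrm{val}(\sigma)-z\ge vr_j-c(t-s)-\hat p_s$. By (1), $\hat p_s+c(\sigma-s)\ge z'$. If $s\ge\sigma$, then $\pi\ge z'$. If $s<\sigma$, then $\mathrm{val}(\sigma)-\mathrm{val}(s)\ge c(\sigma-s)\ge z'-\pi$.

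Cases 2 and 3 also show that $\sigma\in E$.

Now consider the request's choice in the episode. It costs at least $\lambda(1-\delta)\pi$, while $\sigma$ costs at most $\lambda z$. If $\pi<z'$, then (3) gives $z'-\pi\le\lambda z-\lambda(1-\delta)\pi$. So in both cases of (3),
$$\pi\ge\min\Big\{z',\frac{z'-\lambda z}{1-\lambda+\lambda\delta}\Big\}.$$
The request therefore pays at least $\beta z$, where $\beta=(1-\varepsilon)^2$ if $D=1$ and $\beta=(1-\delta)/16$ otherwise.

Each request with $z_u(p)>0$ is covered by this argument with probability at least $(1-\varepsilon)/D$. Buyer $i$ contributes to $f(O)$ at least $\beta\min\{1,B_i/R_i(p)\}$ times the sum of $z_u(p)$ over his covered requests. Hence $\mathbb E f(O)\ge\beta(1-\varepsilon)F(p)/D$, and some outcome is at least this good. ∎

## 5 Finding Prices with Budgets

### 5.1 One Episode

Even a single run over $d$ days can be priced in about $\binom{d+L}{L}$ ways, which is not polynomial. A dynamic program would have to remember every buyer's remaining budget. We instead guess roughly how much each price level earns, and open as few days as will earn it.

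**Theorem 5.1.** *Let $E$ be an interval of days for one good. Let the functions $\varphi_i$ be concave, non-decreasing and polynomial-time computable, with $\varphi_i(0)=0$. Among the episodes on $E$ with $k$ runs, one that maximizes $\Phi(A)=\sum_i\varphi_i(R_i(A))$ within a factor $1-\varepsilon$ can be found in polynomial time.*

*Proof.* We identify an episode with its prices. Let $q$ be optimal, with value $\Phi^*$.

Let $\Phi_1$ be the best value of an episode with a single open day. Observation 3.1(i) and the subadditivity of the $\varphi_i$ give $\Phi_1\le\Phi^*\le T\Phi_1$. We may assume $\Phi_1>0$. With $O(\log T)$ guesses we obtain a number $\theta$ such that
$$\frac{\varepsilon\Phi^*}{2kL}\le\theta\le\frac{\varepsilon\Phi^*}{kL}.$$
We also guess the runs of $q$ and their directions, for which there are at most $(2T)^k$ possibilities. Order the days of each run from its cheap end to its expensive end.

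Start with all days of $E$ closed. There is one *round* for each pair of a grid price $P$ and a run, and rounds are taken in non-decreasing order of $P$. In round $x$ we guess an integer $g_x\ge0$. We then open the next closed days of the run at price $P$, one at a time, until $\Phi$ has risen by at least $g_x\theta$ in this round. If this is impossible, we discard the guess.

We try all sequences with $\sum_xg_x\le2kL/\varepsilon$ and return the best result. There are at most $2^{3kL/\varepsilon}$ such sequences. This is polynomial because $L=O(\log n)$ for fixed $\varepsilon$.

We now exhibit a good sequence, maintaining that the current prices are at least $q$ on every day. In round $x$, let $\bar q^x$ be the result of opening, at price $P$, all closed days $s$ of the run with $q_s\le P$. These days come next in the order. Let $g_x$ be the gain from doing so, divided by $\theta$ and rounded down. The algorithm then opens a subset of these days and reaches prices $q^x\ge\bar q^x\ge q$ with
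$$\Phi(\bar q^x)-\Phi(q^x)<\theta.$$
The final prices $q'$ have $k$ runs. So $\sum_xg_x\theta\le\Phi(q')\le\Phi^*$, and this sequence is among those tried.

Suppose that the choice of $u$ under $q$ is a day $\sigma\in E$. Let $x$ be the round for the price $q_\sigma$ and the run of $\sigma$. Then $\bar q^x_\sigma=q_\sigma$, so $z_u(\bar q^x)=z_u(q)$ by Observation 3.1(i). By Observation 3.1(ii), in every round $z_u(q^x)$ is at most both $z_u(\bar q^x)$ and $z_u(q')$. So every request satisfies
$$z_u(q)\le z_u(q')+\sum_x\big(z_u(\bar q^x)-z_u(q^x)\big).$$

Put $\Delta_i^x=R_i(\bar q^x)-R_i(q^x)\ge0$. Then $R_i(q)\le R_i(q')+\sum_x\Delta^x_i$ and $R_i(q')\ge R_i(q^x)$. By concavity,
$$\varphi_i(R_i(q))-\varphi_i(R_i(q'))\le\sum_x\Big(\varphi_i(R_i(q^x)+\Delta_i^x)-\varphi_i(R_i(q^x))\Big).$$
Summing over $i$ gives $\Phi^*-\Phi(q')\le kL\theta\le\varepsilon\Phi^*$. ∎

### 5.2 $d$-Day Shelf-Life with Free Storage

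**Theorem 5.2.** *Suppose every good has one step and free storage. For each fixed $\varepsilon>0$, a deterministic polynomial-time algorithm finds prices with revenue at least*
$$\frac{1-1/e-\varepsilon}{1+\eta}\,\mathrm{OPT}.$$
*If there is a single good and $d\ge T$, the factor improves to $(1-\varepsilon)/(1+\eta)$.*

*Proof.* By Lemma 3.2, and after rescaling $\varepsilon$, it suffices to approximate $f(O)$ for the family $O$ of Theorem 4.1. In the second case $O$ is a single episode, and we apply Theorem 5.1 with $\varphi_i(R)=\min\{B_i,R\}$.

In the first case we try each partition, so we may assume that the intervals $E_1,\dots,E_m$ of $O$ are known. Put $x_i(A)=\min\{1,R_i(A)/B_i\}$. For random episodes $A_h$ on $E_h$, let $y_i=\sum_h\mathbb E\,x_i(A_h)\in[0,m]$. Define
$$G(y)=\sum_iB_i\psi(y_i),\qquad\psi(y)=1-(1-y/m)^m.$$
On $[0,m]$ the function $\psi$ is non-decreasing, $-1\le\psi''\le0$, and $\psi(y)\ge(1-1/e)\min\{1,y\}$. So the vector $y^*$ of $O$ satisfies $G(y^*)\ge(1-1/e)f(O)$.

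Start with all days closed, so that $y=0$. In each iteration, apply Theorem 5.1 to every $E_h$ with $\varphi_i(R)=\psi'(y_i)\min\{B_i,R\}$. The episodes found have a vector $\hat y$ with $\nabla G(y)\cdot\hat y\ge(1-\varepsilon)\nabla G(y)\cdot y^*$. By concavity,
$$\nabla G(y)\cdot(\hat y-y)\ge G((1-\varepsilon)y^*)-G(y)\ge(1-\varepsilon)G(y^*)-G(y).$$

Mix the new episodes into the current distributions with weight $\gamma=\varepsilon/(mn)$. Each request pays at most $V$, so
$$\sum_iB_i(\hat y_i-y_i)^2\le m\sum_iB_i(\hat y_i+y_i)\le2mnV.$$
By Taylor's theorem, the new value of $G$ is at least
$$(1-\gamma)G(y)+\gamma\big((1-\varepsilon)G(y^*)-\varepsilon V\big).$$
After $\lceil\gamma^{-1}\ln(1/\varepsilon)\rceil$ iterations, $G(y)\ge(1-1/e-O(\varepsilon))F^*$. All numbers involved are rationals of polynomial length.

Finally, draw the $A_h$ independently. We have
$$f(\{A_1,\dots,A_m\})\ge\sum_iB_i\Big(1-\prod_h(1-x_i(A_h))\Big).$$
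By the AM–GM inequality, the right side has expectation at least $G(y)$. Its conditional expectations can be computed exactly, so we can fix the episodes one at a time without loss. ∎

### 5.3 Storage Costs and Fractional Values

With storage costs, the stretches depend on the unknown prices. We therefore choose the intervals as well.

**Theorem 5.3.** *Let the goods have arbitrary linear storage costs. For each fixed $\varepsilon>0$, a deterministic polynomial-time algorithm finds prices with revenue at least*
$$\frac{1/4-\varepsilon}{1+\eta}\,\mathrm{OPT}\ \text{ if }D=1,\qquad\frac{1-\varepsilon}{64D(1+\eta)}\,\mathrm{OPT}\ \text{ in general}.$$

*Proof.* We run the algorithm of [8], with Theorem 5.1 proposing its candidates. Lay the calendars of the goods end to end. Scan all intervals $E$ that lie within one calendar, in non-decreasing order of their last day, and keep a stack $S$ of weighted episodes.

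At $E$, apply Theorem 5.1 to the marginal value $f(S\cup\{A\})-f(S)$. Here $\varphi_i(R)$ is the minimum of $R$ and the part of $B_i$ not yet used by $S$. Let $A$ be the episode returned, $g_E$ its marginal value, and $W_E$ the total weight of the stacked episodes that meet $E$. If $g_E>2W_E$, push $A$ with weight $g_E-W_E$.

At the end, pop the stack and keep each episode that is disjoint from those already kept. Let $X$ be the family kept, and let $W$ be the total weight of the full stack $S$.

Every stacked episode is either kept or meets a kept episode that was pushed after it. By submodularity, $f(X)$ is at least the sum of $g_E$ over the kept episodes. So $f(X)\ge W$. Each pushed episode has $g_E$ at most twice its weight, so $f(S)\le2W$.

Now take an episode of $O$, with interval $E$. Its marginal value with respect to the full stack is at most $g_E/(1-\varepsilon)$. Also, $g_E$ is at most twice the weight of the stacked episodes that meet $E$ just after $E$ is scanned. All of these episodes end inside $E$, so none is counted for two episodes of $O$. Hence
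$$f(O)\le f(S)+\frac{2W}{1-\varepsilon}\le\frac{4f(X)}{1-\varepsilon}.$$
Theorem 4.1 and Lemma 3.2 finish the proof, after rescaling $\varepsilon$. ∎

In particular, the fractional value model of [12] has a constant-factor approximation with budgets.

## 6 Limits on Finding Prices

Call a market *plain* if it has one good, free storage, equal budgets, and at most one request per buyer per day. Both of our hardness results use plain markets, and both come from the following covering problem.

A *leveled forest* is a rooted forest in which each node $w$ has a level $\ell(w)\in\{0,\dots,\Lambda-1\}$, different from the levels of its proper descendants. Roots have depth $1$. A node set $S$ is *consistent* if $\ell(w')>\ell(w)$ whenever $w,w'\in S$ and $w'$ is a proper descendant of $w$.

We are also given a list of $N$ *targets*, each a set of at most $a$ nodes. Let $\mathrm{cov}(S)$ be the fraction of targets that meet $S$. Let $\mathrm{cov}^*$ be its maximum over consistent sets.

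**Lemma 6.1.** *Fix positive integers $D,\Lambda,a$ and $1/\gamma$. From a leveled forest of depth at most $D$, with targets, one can build in polynomial time a plain market with at most $D$ steps, budgets $B$, and $\eta\le\gamma$, such that*
$$\mathrm{cov}^*\le\frac{F^*}{NB}\le\mathrm{cov}^*+\gamma.$$
*If every tree is a path, one step suffices, and the shelf-life depends only on the fixed constants.*

*Proof.* Define the constants
$$\theta=\frac{\gamma}{2a},\quad\rho=\frac8\theta,\quad Q=2\rho^{D-1},\quad K=\frac{4Q}\theta,\quad m=\frac{DQ}\theta,\quad B=mK^{m\Lambda}.$$

Each node $w$ receives a *season* of $B$ consecutive days, which begins with $m$ consecutive *cells*. Cell $i$ has *nominal price* $P=K^{m\ell(w)+m-i}$ and lasts $B/(mP)$ days. So nominal prices fall during a season, and each cell is worth $B/m$ at its nominal price.

Each target is a buyer. For each of his nodes $w$, he has one request on every day of every cell of $w$. Its value is $2\rho^{k-1}P\le QP$, where $k$ is the depth of $w$.

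*Calendar and decay.* Let $\Delta$ be the number of nodes. Put $d'_D=B$ and $d'_k=2\Delta d'_{k+1}+B$. Lay out the subtree of a node of depth $k$ as $d'_k$ idle days, then the subtrees of its children, then its own season. This takes at most $2d'_k$ days. Lay out the trees one after another.

Let $r(l)=1$ for $l<d'_D$, and $r(l)=1-\rho^{1-k}$ for $d'_k\le l<d'_{k-1}$, where $d'_0=\infty$. There are at most $D$ steps, and a request of $w$ with nominal price $P$ has the following property.

> (∗) Buying in the season of $w$ or of a descendant loses at most $2P/\rho$ of its value. Buying in any other earlier season loses at least $2P$.

If all trees are paths, we instead give every request the value $2P$ and use the shelf-life $d=DB$. We lay out each path as $d$ idle days followed by its seasons, deepest first. Property (∗) holds again.

*Lower bound.* Given a consistent set $S$, charge nominal prices in the cells of its nodes and close all other days. Take a request of $w\in S$ with nominal price $P$. Any cheaper day available to it lies outside the seasons of $w$ and its descendants. By (∗), that day is worse than buying fresh, and so is buying nothing. The request therefore pays at least $P$, and every target that meets $S$ has $R_i\ge B$.

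*Upper bound.* Fix any prices. Call a cell *paid* if one of its requests has $z_u\ge\theta P$. Call a node *active* if some day of its season costs at most $Q$ times its highest nominal price. Let $S$ be the set of active nodes that have a paid cell.

The set $S$ is consistent. Indeed, suppose that $w$ has an active descendant of lower level. Every request of $w$ then has an option that costs at most $QP/K$ and loses at most $2P/\rho$. So it pays at most $QP/K+2P/\rho<\theta P$, and $w\notin S$.

Next, an inactive node has at most $D$ paid cells. Its requests buy only before its season. Take requests that witness two different paid cells, on days $t<t'$, and let their choices be $s$ and $s'$. If $P$ is the nominal price on day $t$, then $p_{s'}\le QP/K<\theta P\le p_s$. The first request passed over the cheaper day $s'$, so
$$r(t-s)>r(t-s')\ge r(t'-s')>0.$$
Thus different paid cells use different positive values of $r$.

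A node outside $S$ therefore contributes at most $\theta B+DQB/m=\gamma B/a$ to any $R_i$. A target that misses $S$ has $R_i\le\gamma B$, which gives the upper bound. ∎

The function $F$ is easy to evaluate. So, by Lemma 3.2, a gap in $F^*$ rules out both estimating $\mathrm{OPT}$ and finding good prices.

### 6.1 $d$-Day Shelf-Life

We first show that the constant in Theorem 5.2 is tight.

**Theorem 6.2.** *For all $\varepsilon,\eta>0$ there is a $d$ such that it is NP-hard to approximate $\mathrm{OPT}$ within $1-1/e+\varepsilon$ in plain markets with a $d$-day shelf-life.*

*Proof.* Feige's reduction [10, proof of Theorem 5.3] gives the following for each $\gamma>0$. Its instances are set systems whose sets are divided into groups, with one group for each prover and question and one set for each answer. Group sizes and the number of sets containing an element are bounded in terms of $\gamma$. It is NP-hard to distinguish two cases:

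- some choice of one set per group covers every element;
- no such choice covers more than a $1-1/e+\gamma$ fraction of the elements.

Make each group a path whose levels decrease from the root downward. Make each element a target, consisting of the sets that contain it. The consistent sets are exactly those with at most one node in each path.

By Lemmas 6.1 and 3.2, the first case gives $\mathrm{OPT}\ge NB/(1+\gamma)$, and the second gives $F^*\le(1-1/e+2\gamma)NB$. It remains to take $\gamma\le\eta$ small enough. ∎

### 6.2 Multi-Step Value Decrease

**Theorem 6.3.** *There is a constant $C_0$ such that, for all sufficiently large $D$ and all $\eta>0$, it is NP-hard to approximate $\mathrm{OPT}$ within $C_0\log\log D/\log D$ in plain markets with at most $D$ steps.*

The proof composes a covering problem with itself. The obstacle is that consistency constrains each root-to-leaf path separately, so different branches may make different choices. We repeat each alternative many times along every path, so that little can be gained before a branch commits to one of them.

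*Proof.* Consider formulas with three distinct variables per clause. By Håstad [14], it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least $1/9$ of the clauses. Call the variables and clauses *groups*. The *answers* of a variable are its two values, and those of a clause are its seven satisfying assignments. An *incidence* is a pair $(x,C)$ such that variable $x$ occurs in clause $C$.

Fix $H$, and put $M=(H+1)^2$ and $\Lambda_h=(7M)^h$. For $h\le H$ we build a leveled forest $\mathcal T_h$, with at most $\Lambda_h$ levels and depth at most $\Lambda_h$. It comes with a random root-to-leaf path and a random target. The forest $\mathcal T_0$ is one node of level $0$, which is also its path and its target.

*The forest.* $\mathcal T_{h+1}$ has one *tower* for each group. Number the group's answers $\alpha=1,2,\dots$. The tower has *floors* $(\alpha,j)$ for $0\le j<M$, in lexicographic order from the top. The top floor is one copy of $\mathcal T_h$. Each later floor has one copy of $\mathcal T_h$ for each leaf of the floor above, and the roots of that copy are the children of that leaf.

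Levels on floor $(\alpha,j)$ are raised by $((7-\alpha)M+j)\Lambda_h$. Going down, levels therefore rise from floor to floor within one answer, and all levels of a later answer lie below those of an earlier one. So along any path, a consistent set meets the floors of at most one answer.

*The path.* A random path in a tower follows an independent random path of $\mathcal T_h$ in each successive copy. A random path of $\mathcal T_{h+1}$ picks a uniform incidence, then one of its two groups uniformly, then a random path in that group's tower.

*The target.* A *piece* for group $g$ and answer $\alpha$ is drawn as follows. Take a random path in the tower of $g$ and a uniform $j$, and draw a random target in the copy visited on floor $(\alpha,j)$.

A random target of $\mathcal T_{h+1}$ picks a uniform incidence $(x,C)$ and a uniform bit $b$. It is a union of independent pieces: one for the answer $b$ of $x$, and one for each answer of $C$ that gives $x$ the value $1-b$. It has at most $5^{h+1}$ nodes.

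For fixed $H$, the forest $\mathcal T_H$ has polynomial size. Its target is determined by a constant number of uniform draws from sets of polynomial size. Listing all outcomes gives a list of targets of polynomial length. Write $s_h$ for the value of $\mathrm{cov}^*$ in $\mathcal T_h$.

*Satisfiable formulas.* Fix a satisfying assignment. In each tower, use the floors of the answer that it gives, and proceed recursively in every copy on those floors. This set is consistent. Whatever $b$ is, the target contains a piece for the chosen answer of $x$ or of $C$. By induction, $s_H=1$.

*Formulas that are far from satisfiable.* Let $S$ be consistent in $\mathcal T_{h+1}$, and let $y_{g\alpha}$ be the probability that a piece for $(g,\alpha)$ meets $S$. For a random path in the tower of $g$, let $Y_\phi$ be the coverage achieved by $S$ within the copy visited on floor $\phi$. Then $Y_\phi\le s_h$ and
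$$\sum_\alpha y_{g\alpha}=\frac1M\sum_\phi\mathbb E\,Y_\phi.$$

We first show that, in each of our forests,
$$\mathrm{cov}(S)\le\Pr[\text{the random path meets }S]\quad\text{for every consistent }S.\tag{4}$$
This is clear for $\mathcal T_0$. Suppose it holds for $\mathcal T_h$. Then $Y_\phi$ is at most the probability that the path meets $S$ on floor $\phi$, given the path above that floor. A path meets $S$ on at most $M$ floors. So $\sum_\alpha y_{g\alpha}$ is at most the probability that the path in this tower meets $S$. Each answer of $x$ and of $C$ is used for exactly one value of $b$, so a union bound gives
$$\mathrm{cov}(S)\le\mathbb E_{(x,C)}\,\tfrac12\Big(\sum_\alpha y_{x\alpha}+\sum_\alpha y_{C\alpha}\Big).$$
This proves (4) for $\mathcal T_{h+1}$.

Now let $\phi^*$ be the first floor on which the path in a tower meets $S$, with $\phi^*=\infty$ if there is none. The event $\phi\le\phi^*$ is determined by the path above floor $\phi$. By (4),
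$$\mathbb E\sum_{\phi\le\phi^*}Y_\phi\le\sum_\phi\Pr[\phi^*=\phi]\le1.$$
Every copy visited after $\phi^*$ lies entirely below a node of $S$ on floor $\phi^*$. It can meet $S$ only if it belongs to the same answer, and there are at most $M-1$ such copies on the path. Hence
$$\sum_\alpha y_{g\alpha}\le\sigma:=\frac{1+(M-1)s_h}{M}\le1.$$

Choose probability distributions $\mu_g$ on the answers with $y_{g\alpha}\le\sigma\mu_g(\alpha)$. Given $(x,C,b)$, put $A=\sigma\mu_x(b)$ and $A'=\sigma\mu_C(\text{answers giving }x\text{ the value }1-b)$. By independence, the target meets $S$ with probability at most $A+A'-AA'$. The average of this over $b$ is
$$\sigma-\frac{\sigma^2}2\Pr[\text{independent answers from }\mu_x\text{ and }\mu_C\text{ disagree on }x].$$

Any answers for the variables violate at least $1/9$ of the clauses. So any answers for all the groups disagree on at least $1/27$ of the incidences. Therefore
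$$s_{h+1}\le\sigma-\frac{\sigma^2}{54}\le s_h-\frac{s_h^2}{54}+\frac1M.$$
It follows that $s_h\le108/(h+1)$ for all $h\le H$. This is trivial while $h+1\le108$. After that, since $s-s^2/54$ increases on $[0,1]$,
$$s_{h+1}\le\frac{108}{h+1}-\frac{215}{(h+1)^2}\le\frac{108}{h+2}.$$

Finally, apply Lemma 6.1 with $\gamma\le\min\{\eta,1/H\}$. It is NP-hard to distinguish $\mathrm{OPT}\ge NB/2$ from $F^*=O(NB/H)$ in markets with at most $\Lambda_H=2^{O(H\log H)}$ steps. The largest $H$ with $\Lambda_H\le D$ is $\Omega(\log D/\log\log D)$. ∎

## 7 Conclusion and Future Directions

Consider one freely stored good, and buyers whose individual purchases are small relative to their budgets. Assuming P $\ne$ NP, there are three regimes. If the good never spoils, the optimal revenue can be approached arbitrarily closely as $\eta\to0$. If it spoils all at once, the threshold is $1-1/e$. If it may spoil in arbitrarily many steps, no constant fraction can be guaranteed. Linear storage costs and additional goods still allow a constant factor when the number of steps is bounded.

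Three gaps remain. With storage costs and $\eta\to0$, our bounds for the $d$-day model are $1/4$ and $1-1/e$. For $D$ steps, they are $\Omega(1/D)$ and $O(\log\log D/\log D)$. We also do not know how much of the factor $1+\eta$ is necessary.

The exponent of our running time is polynomial in $1/\varepsilon$, so faster algorithms would be needed in practice. It would also be natural to charge storage costs to the budget, or to let buyers learn their values only as the days arrive.
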